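# On the Worst-Case Convergence Rate and the Choice of Overlapping Subproblems in Cooperative Distributed MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies which subproblems a Jacobi scheme for cooperative distributed model predictive control should solve when each subproblem may optimize the inputs of a group of subsystems and groups may overlap. The costs are quadratic, and the linear dynamics are either stable with a Lyapunov terminal cost or decoupled with a terminal equality constraint. Rates are worst-case over all horizons and all decoupled convex constraints. We show that a semidefinite program over partitions of unity gives the one-step decrease, exactly for the randomized scheme and within a factor of two for the averaged one. For decoupled dynamics with pairwise coupling costs, we then construct near-optimal groups. Given $m$ inputs and a budget of $b$ inputs per subproblem, one semidefinite program and a polynomial-time randomized rounding yield groups of at most $2b$ inputs. The number of iterations they need to halve the cost gap is within $\mathcal O(\log(2m/b))$ of that of every rule, online or offline, for choosing convex weights and groups of at most $b$ inputs. Under the small-set expansion hypothesis, the order of this factor cannot be improved in polynomial time.**

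## I. INTRODUCTION

In cooperative distributed model predictive control (DMPC), local controllers minimize a common cost over their own inputs and average the results [1], [2]. All iterates are feasible and the cost never increases, so the iteration can be stopped at any time. Groß and Stursberg [3] proved a linear rate for this Jacobi scheme, which deteriorates with the coupling strength and the number of subsystems. As a remedy they proposed larger subproblems that include the inputs of other subsystems, and they left open how the system should be regrouped.

Many clustering methods have been developed since, including methods that regroup online [4], [5]. Partitions have also been selected by spectral heuristics [6] or by upper bounds on a rate [7]. To prove that a choice is close to the best one, however, a matching lower bound is needed for all competing choices.

Without constraints, the scheme is an additive Schwarz method. Its rate is an eigenvalue, exact identities are known for parallel and successive corrections [8], and the best weights for given groups solve a semidefinite program (SDP) [9]. Overlapping groups can then be arbitrarily faster than a fixed partition [10]. With constraints, upper bounds are obtained by splitting the error into feasible pieces, usually with a partition of unity [11], [12]. A sharp estimate for successive corrections with a given nonsmooth term appeared recently [13]. In MPC the feasible sets change at every sampling instant, so we ask, as in [3], for a rate that holds for all constraints. With overlap, this rate can be arbitrarily worse than the unconstrained one.

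This paper first shows, for the two plant classes of Section II, that partitions of unity are necessary as well as sufficient: the best one determines the worst one-step decrease over all horizons and decoupled convex constraints. For decoupled dynamics with pairwise costs, the same constant governs any number of iterations up to an absolute factor. For that class, we then construct groups that are within a logarithmic factor of every online rule, using subproblems of at most twice the size, and prove a matching conditional hardness result.

Two ideas are borrowed from other areas. Time shifts make a set of quadratic forms convex, as in the S-procedure of Megretski and Treil [14]. The rounding adapts the Gaussian thresholding used for the spectral profile of a graph [15] and for min-max partitioning [16].

## II. PROBLEM FORMULATION

Let $\mathcal N=\{1,\dots,N_s\}$, $N_s\ge2$, index the subsystems of

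$$x_{k+1}=Ax_k+Bu_k, \tag{1}$$

where $x_k\in\mathbb R^n$ and $(A,B)$ is controllable. Subsystem $i$ has $m_i\ge1$ inputs, and $m=\sum_i m_i$. For an input sequence $\mathbf u=(\mathbf u^1,\dots,\mathbf u^{N_s})$ over a horizon $N$, the cost is

$$V(\mathbf u)=\sum_{l=0}^{N-1}\big(x_{k+l}^TQx_{k+l}+u_{k+l}^TRu_{k+l}\big)+x_{k+N}^TPx_{k+N}, \tag{2}$$

with $R\succ0$. One of the following cases is assumed throughout.

**Case 1** The matrix $A$ is Schur stable, $Q\succeq0$, and $P=A^TPA+Q$. Dynamics and costs may be coupled arbitrarily.

**Case 2** The matrices $A$ and $B$ are block diagonal, $Q\succ0$, and $x_{k+N}=0$ is imposed. Costs may be coupled arbitrarily.

The data $(A,B,Q,R)$ are called the *plant*. A plant in Case 2 is *pairwise* if its stage cost is a sum of terms $|Cz^i-C'z^j|^2$, where $z^i=(x^i,u^i)$ and $C'=0$ is allowed. This includes consensus and formation costs on any graph. Here $|\cdot|$ is the Euclidean norm of a vector or sequence.

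An *instance* of a plant consists of a horizon, a state $x_k$, closed convex constraints $\mathbf u^i\in\mathbf U^i$, and a feasible, non-optimal first iterate $\mathbf u_0$. In Case 2 the sets $\mathbf U^i$ include the terminal constraint. We write $\mathbf u^*$ for the optimizer and $V_d=V-V(\mathbf u^*)$.

### A. Distributed MPC Scheme

A *group* is a set $S\subseteq\mathcal N$, and its *size* is $m(S)=\sum_{i\in S}m_i$. A *weight vector* $w$ is a probability distribution on the groups. In iteration $p$, each group with $w_S>0$ computes

$$\tilde{\mathbf u}^S_p=\arg\min\{V(\mathbf u):\ \mathbf u^i\in\mathbf U^i\ (i\in S),\ \ \mathbf u^j=\mathbf u^j_p\ (j\notin S)\}, \tag{3}$$

and the next iterate is

$$\mathbf u_{p+1}=\sum\nolimits_S w_S\,\tilde{\mathbf u}^S_p. \tag{4}$$

Singleton groups give the scheme of [3]. The *randomized scheme* draws one group $S$ from $w$ and sets $\mathbf u_{p+1}=\tilde{\mathbf u}^S_p$. If $w$ may depend on $p$, then (4) also covers cyclic updates, greedy updates and online regrouping. All these variants preserve feasibility and do not increase the cost.

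## III. CONVERGENCE RATE

Let $\mathcal E^i$ be the space of finitely supported input sequences of subsystem $i$. In Case 2, keep only those that steer the subsystem from rest back to rest. Differences of feasible sequences belong to $\mathcal E=\prod_i\mathcal E^i$. For $d\in\mathcal E$ with zero-state response $x(d)$, set

$$\|d\|^2=\sum\nolimits_{l\ge0}\big(x_l(d)^TQx_l(d)+d_l^TRd_l\big).$$

In both cases this is the quadratic part of (2). For $t\in\mathbb R^{N_s}$, write $t\cdot d=(t_1d^1,\dots,t_{N_s}d^{N_s})$, and define the symmetric matrix $G(d)\succeq0$ by

$$\|t\cdot d\|^2=t^TG(d)\,t .$$

Let $\mathcal G$ be the closure of $\{G(d):d\in\mathcal E\}$, and let $\mathcal G_1=\{G\in\mathcal G:\mathbf 1^TG\mathbf 1=1\}$. The plant enters the rate through the function

$$\lambda(X)=\sup\nolimits_{G\in\mathcal G_1}\operatorname{tr}(GX), \tag{5}$$

defined for symmetric $X$. It is convex and monotone in the semidefinite order.

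To compute it, let $\Phi(\omega)=R+T(\omega)^*QT(\omega)$ with $T(\omega)=(e^{\mathrm j\omega}I-A)^{-1}B$. Let $X\circ\Phi$ be the matrix whose $(i,j)$ block is $X_{ij}\Phi_{ij}$.

**Proposition 1** *The set $\mathcal G$ is a convex cone. It contains every $e_ie_i^T$ and is invariant under $G\mapsto\operatorname{diag}(y)G\operatorname{diag}(y)$. There is a constant $c$ with $\operatorname{tr}G\le c\,\mathbf 1^TG\mathbf 1$ on $\mathcal G$. Moreover, $\lambda(X)\le K$ holds if and only if*

$$X\circ\Phi(\omega)\preceq K\,\Phi(\omega)\quad\text{wherever }\Phi(\omega)\text{ is defined}. \tag{6}$$

*Proof:* The cone property and the invariance follow by scaling the components of $d$. If $d'$ is delayed by $s$ steps and added to $d$, the matrix of the sum tends to $G(d)+G(d')$ as $s\to\infty$, because the response to each $d^i$ decays. Hence $\mathcal G$ is convex.

In Case 1, both $\operatorname{tr}G(d)$ and $\|d\|^2$ lie between positive multiples of $|d|^2$. In Case 2 the same is true with $|d|^2+|x(d)|^2$. This gives $c$.

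By the Cayley–Hamilton theorem, filtering any finitely supported sequence by $\det(I-z^{-1}A)$ gives an element of $\mathcal E$. In particular $\mathcal E^i\ne\{0\}$, so $e_ie_i^T\in\mathcal G$. Parseval's identity gives

$$K\|d\|^2-\operatorname{tr}(G(d)X)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat d^{\,*}(K\Phi-X\circ\Phi)\hat d\,\mathrm d\omega .$$

Thus (6) is sufficient. Necessity follows by inserting the real and imaginary parts of filtered complex sinusoids of increasing length. ∎

In particular, $X_{ii}\le\lambda(X)$. Condition (6) is equivalent to a linear matrix inequality of polynomial size (Appendix A).

Let $\mathbb R^S$ denote the vectors in $\mathbb R^{N_s}$ that vanish outside $S$. Define $K(w)$ as the infimum of all $K$ for which there are $\theta_S\in\mathbb R^S$ with

$$\sum\nolimits_Sw_S\theta_S=\mathbf 1,\qquad \lambda\Big(\sum\nolimits_Sw_S\theta_S\theta_S^T\Big)\le K, \tag{7}$$

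$$0\le\theta_S\le K\mathbf 1. \tag{8}$$

The vectors $w_S\theta_S$ form a partition of unity. It has one number per subsystem and group, and does not depend on the state, the horizon or the constraints.

Let $K^\circ(w)\le K(w)$ be the infimum when (8) is dropped. For a convex set $\mathcal W$ of weight vectors, $K(\mathcal W)$ and $K^\circ(\mathcal W)$ denote the infima over $w\in\mathcal W$.

All lower bounds rest on the next lemma, which concerns the function

$$F(G,\ell;w,\alpha)=\sum\nolimits_Sw_S\big(\ell^T\alpha_S+2\,\mathbf 1^TG\alpha_S-\alpha_S^TG\alpha_S\big),\qquad\alpha_S\in\mathbb R^S .$$

**Lemma 1** *(a) If $0<K<K(\mathcal W)$, there are $d\in\mathcal E$ and $\ell\ge0$ with $G=G(d)\succ0$ and $\mathbf 1^TG\mathbf 1+\mathbf 1^T\ell=1$ such that $F\le1/K$ for all $w\in\mathcal W$ and all $0\le\alpha_S\le\mathbf 1$.*

*(b) If $0<K<K^\circ(\mathcal W)$, the same holds with $\ell=0$ and without bounds on $\alpha_S$.*

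*Proof:* Let $\mathcal D$ be the set of pairs $(G,\ell)$ with $G\in\mathcal G$, $\ell\ge0$ and $\mathbf 1^TG\mathbf 1+\mathbf 1^T\ell=1$. In part (b), require also $\ell=0$. By Proposition 1, $\mathcal D$ is compact and convex.

The function $F$ is linear in $(G,\ell)$ and jointly concave in the variables $(w_S,w_S\alpha_S)$, which range over a convex set. With $f=\sup_{w,\alpha}F$, the minimax theorem [17] gives

$$\min\nolimits_{\mathcal D}f=\sup\nolimits_{w,\alpha}\min\nolimits_{\mathcal D}F .$$

Suppose that some $(w,\alpha)$ satisfies $F\ge\eta>0$ on $\mathcal D$, and put $\bar\alpha=\sum_Sw_S\alpha_S$. Taking $\ell=0$ shows that

$$\sum\nolimits_Sw_S\alpha_S^TG\alpha_S\le2\,\mathbf 1^TG\bar\alpha-\eta\,\mathbf 1^TG\mathbf 1\qquad\forall G\in\mathcal G. \tag{9}$$

The choice $G=e_ie_i^T$ gives $\bar\alpha_i>0$. Set $y_i=1/\bar\alpha_i$ and $\theta_S=\operatorname{diag}(y)\alpha_S$, so that $\sum_Sw_S\theta_S=\mathbf 1$. Applying (9) to $\operatorname{diag}(y)G\operatorname{diag}(y)$ and completing the square yields

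$$\sum\nolimits_Sw_S\theta_S^TG\theta_S\le2y^TG\mathbf 1-\eta\,y^TGy\le\eta^{-1}\mathbf 1^TG\mathbf 1 .$$

Hence (7) holds with constant $1/\eta$. In part (a), the pair $(0,e_i)\in\mathcal D$ gives $\bar\alpha_i\ge\eta$, so (8) holds too. Therefore $\min f\le1/K(\mathcal W)$ in (a) and $\min f\le1/K^\circ(\mathcal W)$ in (b). In both parts, $\min f<1/K$.

The function $f$ is convex and at most one on $\mathcal D$. Mixing a minimizer with a small multiple of $(I/N_s,0)$ thus gives a pair with $G\succ0$ and $f<1/K$. Since $f$ is continuous near such a pair, $G$ can be replaced by a nearby $G(d)$ and the pair renormalized. ∎

**Theorem 1** *(a) For every instance and every weight vector,*

$$V_d(\mathbf u_{p+1})\le\sum\nolimits_Sw_SV_d(\tilde{\mathbf u}^S_p)\le\Big(1-\frac1{K(w)}\Big)V_d(\mathbf u_p). \tag{10}$$

*(b) If $\mathcal W$ is convex and $0<K<K(\mathcal W)$, there is one instance on which every $w\in\mathcal W$ gives*

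$$\sum\nolimits_Sw_SV_d(\tilde{\mathbf u}^S_0)\ge\Big(1-\frac1K\Big)V_d(\mathbf u_0),\qquad V_d(\mathbf u_1)\ge\Big(1-\frac2K\Big)V_d(\mathbf u_0). \tag{11}$$

*Proof:* (a) The first inequality is convexity. For the second, let $d=\mathbf u_p-\mathbf u^*$, $G=G(d)$ and $\ell_i=\nabla_iV(\mathbf u^*)^Td^i$. Then

$$V_d(\mathbf u^*+t\cdot d)=\ell^Tt+t^TGt. \tag{12}$$

If $\theta$ and $K$ satisfy (7) and (8), the choice $t=\mathbf 1-\theta_S/K$ is feasible in (3). Averaging (12) over these choices gives

$$\Big(1-\frac1K\Big)\ell^T\mathbf 1+\Big(1-\frac2K\Big)\mathbf 1^TG\mathbf 1+\frac1{K^2}\sum_Sw_S\theta_S^TG\theta_S\le\Big(1-\frac1K\Big)V_d(\mathbf u_p).$$

(b) Take $d$ and $\ell$ from Lemma 1(a), and let $a=\frac12G^{-1}\ell$. Choose $x_k=0$, a sufficiently long horizon, and

$$\mathbf U^i=\{s\,d^i:\ a_i\le s\le a_i+1\},\qquad\mathbf u_0=(a+\mathbf 1)\cdot d. \tag{13}$$

Then $V((a+t)\cdot d)=a^TGa+\ell^Tt+t^TGt$ for $t\in[0,1]^{N_s}$. The optimum is at $t=0$, and $V_d(\mathbf u_0)=1$.

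Group $S$ can reach exactly the points $t=\mathbf 1-\alpha_S$ with $\alpha_S\in\mathbb R^S$ and $0\le\alpha_S\le\mathbf 1$. The decreases $\Delta_S=V(\mathbf u_0)-V(\tilde{\mathbf u}^S_0)$ therefore satisfy $\sum_Sw_S\Delta_S=\max_\alpha F\le1/K$.

For the second claim, put $\delta_S=\tilde{\mathbf u}^S_0-\mathbf u_0$. Optimality in (3) gives $\|\delta_S\|^2\le\Delta_S$, so

$$-\nabla V(\mathbf u_0)^T\delta_S=\Delta_S+\|\delta_S\|^2\le2\Delta_S.$$

By convexity, $V(\mathbf u_0)-V(\mathbf u_1)\le2\sum_Sw_S\Delta_S\le 2/K$. ∎

Taking $\mathcal W=\{w\}$ shows that the worst expected one-step factor of the randomized scheme is exactly $1-1/K(w)$. For the averaged scheme it lies between $1-2/K(w)$ and $1-1/K(w)$. In Case 2, the sets (13) can be generated by time-varying stage constraints (Appendix B).

## IV. OPTIMIZED WEIGHTS AND GROUPS

### A. Time-Invariant Weights

The weights and the partition of unity can be optimized together.

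**Theorem 2** *Let $\mathcal S$ be a family of groups covering $\mathcal N$, and let $\mathcal W$ consist of all weight vectors supported on $\mathcal S$. Then $1/K(\mathcal W)$ is the value of the following SDP, and its solution gives weights that minimize $K(w)$:*

$$\begin{aligned}\max\ \eta\quad\text{s.t.}\quad&\sum_{S\in\mathcal S}w_S=1,\quad\sum_{S\in\mathcal S}\pi_S=\eta\mathbf 1,\quad\lambda\Big(\sum_{S\in\mathcal S}Y_S\Big)\le\eta,\\&\pi_S\in\mathbb R^S,\quad0\le\pi_S\le w_S\mathbf 1,\quad\begin{bmatrix}Y_S&\pi_S\\\pi_S^T&w_S\end{bmatrix}\succeq0 .\end{aligned} \tag{14}$$

*Proof:* A solution of (7) and (8) gives the feasible point $\eta=1/K$, $\pi_S=w_S\theta_S/K$, $Y_S=w_S\theta_S\theta_S^T/K^2$. Conversely, take a feasible point with $\eta>0$ and set $\theta_S=\pi_S/(\eta w_S)$ whenever $w_S>0$. The Schur complement gives $Y_S\succeq\eta^2w_S\theta_S\theta_S^T$. By monotonicity of $\lambda$, (7) and (8) hold with $K=1/\eta$. ∎

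For $\max_im_i\le b\le m$, let $\mathcal W_b$ be the set of weight vectors supported on groups of size at most $b$. With $\mathcal W=\mathcal W_b$, program (14) selects the best groups as well. Its size is polynomial for fixed $b$, but grows exponentially with $b$.

### B. Online Optimization

By Theorem 1(b), choosing weights and groups online improves the worst one-step decrease by at most a factor of two. The next result covers many iterations and allows the choices to use full knowledge of the instance.

**Theorem 3** *If $\mathcal W$ is convex and $1<K<K^\circ(\mathcal W)$, there is an instance on which every constant choice $w\in\mathcal W$ gives*

$$V_d(\mathbf u_p)\ge(1-1/K)^{2p}\,V_d(\mathbf u_0)\qquad\forall p\ge0, \tag{15}$$

*and every sequence of weight vectors in $\mathcal W$ gives*

$$V_d(\mathbf u_p)\ge\Big(\frac{K-p}{K+p}\Big)^2V_d(\mathbf u_0)\qquad\forall p\le K. \tag{16}$$

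*Proof:* Take $d$ from Lemma 1(b), and let $x_k=0$, $\mathbf U^i=\mathbb Rd^i$ and $\mathbf u_0=d$. Then $\mathbf u_p=t_p\cdot d$ and $V_d(\mathbf u_p)=\|t_p\|_G^2$, with $t_0=\mathbf 1$ and $\|\mathbf 1\|_G=1$.

Let $P_S$ be the $G$-orthogonal projection onto $\mathbb R^S$. Maximizing $F$ over $\alpha$ gives

$$\sum\nolimits_Sw_S\|P_S\mathbf 1\|_G^2\le1/K\qquad\forall w\in\mathcal W. \tag{17}$$

The iteration is $t_{p+1}=(I-\sum_Sw_{S,p}P_S)t_p$. This map is $G$-self-adjoint with spectrum in $[0,1]$. For constant weights, (15) follows from (17) and Jensen's inequality.

For arbitrary weights, convexity gives $\sum_Sw_{S,s}\|P_St_s\|_G^2\le\|t_s\|_G^2-\|t_{s+1}\|_G^2$. By Cauchy–Schwarz and (17),

$$1-\|t_p\|_G\le\langle\mathbf 1,\mathbf 1-t_p\rangle_G=\sum_{s<p}\sum_Sw_{S,s}\langle P_S\mathbf 1,P_St_s\rangle_G\le\sqrt{\frac pK\big(1-\|t_p\|_G^2\big)} .$$

Squaring and rearranging proves (16). ∎

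All points visited lie in a bounded sublevel set, so the lines $\mathbb Rd^i$ can be replaced by long segments.

### C. Pairwise Costs

The upper bound (10) uses $K(w)$, whereas Theorem 3 uses $K^\circ(w)$. For pairwise plants, the following lemma closes this gap. It is also the basis of the rounding procedure.

**Lemma 2** *Let the plant be pairwise, let $X$ be the Gram matrix of vectors $v_1,\dots,v_{N_s}$, and let $\Lambda=\lambda(X)$. On a finite probability space, let $S$ be a random group with law $w$, and let $\xi\in\mathbb R^S$ be a random vector such that, for all $i,j$,*

$$\mathbb E\xi_i\ge1,\qquad\mathbb E\xi_i^2\le L\Lambda,\qquad\mathbb E(\xi_i-\xi_j)^2\le L|v_i-v_j|^2. \tag{18}$$

*Then $K(w)\le25L\Lambda$.*

*Proof:* Write $|\cdot|$ also for the $L^2$ norm, and note that $L\Lambda\ge1$. Let $\vartheta_i$ be the $L^2$ projection of $2\xi_i$ onto the convex set $\{\vartheta:0\le\vartheta\le L\Lambda,\ \mathbb E\vartheta=1\}$. Then $\vartheta_i=[2\xi_i-c_i]$, where $[\cdot]$ clips to the interval $[0,L\Lambda]$ and $c_i$ is any constant that makes the mean one.

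Since $[s]\ge s-s^2/(4L\Lambda)$, we have $\mathbb E[2\xi_i]\ge1$, and we may take $c_i\ge0$. Thus $\vartheta_i=0$ whenever $i\notin S$. The bounds on $\vartheta_i$ and the nonexpansiveness of the projection give

$$|\vartheta_i|^2\le L\Lambda,\qquad|\vartheta_i-\vartheta_j|\le2\sqrt L\,|v_i-v_j| .$$

Fix $d\in\mathcal E$. For each cost term, let $a=Cz^i$ and $a'=C'z^j$ be the sequences generated by $d^i$ and $d^j$. Because the dynamics are decoupled,

$$\|d\|^2=\sum|a-a'|^2,\qquad\operatorname{tr}(G(d)X)=\sum|v_i\otimes a-v_j\otimes a'|^2 ,$$

where the sums run over the cost terms. Apply the identity

$$v_i\otimes a-v_j\otimes a'=(v_i-v_j)\otimes a+v_j\otimes(a-a')$$

first to $\vartheta$ and then to $v$. Since $|v_j|^2\le\Lambda$,

$$\begin{aligned}|\vartheta_i\otimes a-\vartheta_j\otimes a'|&\le2\sqrt L\,|v_i-v_j||a|+\sqrt{L\Lambda}\,|a-a'|\\&\le2\sqrt L\,|v_i\otimes a-v_j\otimes a'|+3\sqrt{L\Lambda}\,|a-a'| .\end{aligned}$$

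Minkowski's inequality over the cost terms yields $\lambda(\mathbb E\vartheta\vartheta^T)\le25L\Lambda$.

Finally, let $\theta_S$ be the conditional mean of $\vartheta$ given $S$. Then $\sum_Sw_S\theta_S\theta_S^T\preceq\mathbb E\vartheta\vartheta^T$, so (7) and (8) hold with $K=25L\Lambda$. ∎

**Theorem 4** *For a pairwise plant, $K^\circ(w)\le K(w)\le25K^\circ(w)$ for every $w$.*

*Proof:* Given a solution of (7), apply Lemma 2 with $\xi=\theta_S$, $v_i=\xi_i\in L^2(w)$ and $L=1$. ∎

Thus, for pairwise plants, the worst-case number of iterations needed to halve $V_d$ is of order $K(\mathcal W_b)$, with absolute constants. This holds both for the best constant weights in $\mathcal W_b$ and for the best online rule.

### D. Construction of Near-Optimal Groups

To avoid enumerating groups, we replace (14) by a relaxation in a single $N_s\times N_s$ matrix:

$$\underline K_b=\min\ \lambda(X)\quad\text{s.t.}\quad\mathbf 1\mathbf 1^T\preceq X\preceq b\operatorname{diag}(X_{ii}/m_i). \tag{19}$$

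By Appendix A, this is an SDP whose size is polynomial in $n$ and $m$ and does not depend on $b$. From here on, $c$ and $C$ denote positive absolute constants.

**Theorem 5** *Let $\max_im_i\le b\le m$.*

*(a) For every plant, $\underline K_b\le K^\circ(\mathcal W_b)$. There is an instance on which every sequence of weight vectors in $\mathcal W_b$ needs at least $\underline K_b/6$ iterations to halve $V_d$.*

*(b) Let the plant be pairwise and let $X$ be feasible in (19). A randomized procedure using $m^{\mathcal O(1)}$ operations returns, with probability at least $1/2$, an explicit list of groups and weights $w\in\mathcal W_{2b}$ with*

$$K(w)\le C\log(2m/b)\,\lambda(X). \tag{20}$$

*If $X$ is optimal, these constant weights give, on every instance,*

$$V_d(\mathbf u_p)\le\exp\Big(-\frac{p}{C\underline K_b\log(2m/b)}\Big)V_d(\mathbf u_0).$$

*Proof:* (a) Let $w\in\mathcal W_b$, let $\theta$ satisfy (7), and put $X=\sum_Sw_S\theta_S\theta_S^T$. Jensen's inequality gives $X\succeq\mathbf 1\mathbf 1^T$. Cauchy–Schwarz gives

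$$(y^T\theta_S)^2\le m(S)\sum\nolimits_iy_i^2\theta_{S,i}^2/m_i,$$

so $X$ is feasible in (19). Hence $\underline K_b\le K^\circ(\mathcal W_b)$.

The second claim is trivial if $\underline K_b\le6$. Otherwise use (16) with $K$ slightly below $\underline K_b$. Halving $V_d$ then requires $p\ge(3-2\sqrt2)K\ge\underline K_b/6$.

(b) *Step 1: Vectors.* Write $X$ as the Gram matrix of $v_i\in\mathbb R^{N_s}$, and set

$$\bar v_i=v_i/|v_i|,\qquad r_i=\min\{|v_i|,\sqrt{m/b}\}\ge1 .$$

Testing the constraints of (19) with the vector $(m_i/X_{ii})_i$ gives $\sum_im_i/X_{ii}\le b$. The upper constraint is equivalent to $\sum_jm_j\bar v_j\bar v_j^T\preceq bI$. Consequently,

$$\sum\nolimits_im_ir_i^{-2}\le2b,\qquad\sum\nolimits_jm_j(\bar v_i^T\bar v_j)^2\le b. \tag{21}$$

Since projection onto a ball is nonexpansive,

$$(r_i-r_j)^2+r_ir_j|\bar v_i-\bar v_j|^2\le|v_i-v_j|^2. \tag{22}$$

*Step 2: One random cluster.* Let $\Psi$ be the standard Gaussian tail function. Set $\tau^2=22\ln(32m/b)$ and $\rho=\Psi(\tau)$, and define

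$$\chi(t)=\min\{1,\tau(t-\tau)_+\},\qquad h(r,s)=2r^2(1-r^2s)_+ .$$

Let $\mu$ be the Gaussian mean of $\chi$. The usual Mills ratio bounds give $\rho/4\le\Psi(\tau+1/\tau)\le\mu\le\rho$.

Draw a standard Gaussian vector $g$ and an independent uniform $s\in[0,1]$. With $g_i=g^T\bar v_i$, put

$$T=\{i:g_i>\tau,\ s<r_i^{-2}\},\qquad\psi_i=\chi(g_i)h(r_i,s)/\mu .$$

Then $\psi\in\mathbb R^T$, and $\mathbb E\,m(T)\le2b\rho$ by (21). For $r\ge1$, direct integration gives

$$\mathbb Eh=1,\qquad \mathbb Eh^2=\tfrac43r^2,\qquad \mathbb E(\partial_rh)^2=\tfrac{16}3.$$

Along a unit-speed great circle $v(\cdot)$, the derivative of $\chi(g^Tv)$ is $\chi'(g^Tv)\,g^T\dot v$. Its two factors are independent, so its $L^2$ norm is at most $\tau\sqrt\rho$. Hence $\chi(g_i)-\chi(g_j)$ has $L^2$ norm at most $\frac\pi2\tau\sqrt\rho\,|\bar v_i-\bar v_j|$.

For $r_i\le r_j$, decompose

$$\mu(\psi_i-\psi_j)=\big(\chi(g_i)-\chi(g_j)\big)h(r_i,s)+\chi(g_j)\big(h(r_i,s)-h(r_j,s)\big). \tag{23}$$

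The preceding estimates and (22) give

$$\mathbb E\psi_i=1,\qquad\mathbb E\psi_i^2\le\frac{Cr_i^2}\rho,\qquad\mathbb E(\psi_i-\psi_j)^2\le\frac{C\tau^2}\rho|v_i-v_j|^2. \tag{24}$$

Let $J_i=\{j:\bar v_i^T\bar v_j>5/6\}$. By (21), $m(J_i)\le3b/2$. For $j\notin J_i$, the variance of $g_i+g_j$ is at most $11/3$. Since $e^{t^2/2}\Psi(t)$ is decreasing,

$$\Pr(g_i>\tau,\ g_j>\tau)\le\Psi\big(\tau\sqrt{12/11}\big)\le\rho\,e^{-\tau^2/22}.$$

It follows that

$$\mathbb E\big(\psi_i\,m(T\setminus J_i)\big)\le4m\,e^{-\tau^2/22}=b/8. \tag{25}$$

*Step 3: One random group.* Take $M=\lfloor1/(16\rho)\rfloor$ independent copies $(T_l,\psi^l)$, and let $U=\bigcup_lT_l$. If $m(U)\le2b$, set

$$S=U,\qquad\xi=\frac4M\sum\nolimits_l\psi^l .$$

Otherwise set $S=\emptyset$ and $\xi=0$.

Fix $i$ and $l$. If $m(U)>2b$, then

$$m(T_l\setminus J_i)+\sum\nolimits_{l'\ne l}m(T_{l'})>b/2 .$$

Under the probability measure with density $\psi_i^l$, the left side has mean at most $b/8+2bM\rho\le b/4$, by (25) and independence. By Markov's inequality, the event $m(U)>2b$ has probability at most $1/2$ under this measure. Therefore $\mathbb E\xi_i\ge2$.

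Setting the whole vector $\xi$ to zero increases neither squares nor squared differences. The variables $\psi_i^l-\psi_j^l$ are centered and independent over $l$, and $M\rho\ge1/32$. Hence (24) yields

$$\mathbb E\xi_i\ge2,\qquad\mathbb E\xi_i^2\le Cr_i^2\le C\lambda(X),\qquad\mathbb E(\xi_i-\xi_j)^2\le C\tau^2|v_i-v_j|^2. \tag{26}$$

*Step 4: A finite list.* We have $1/\rho\le m^{\mathcal O(1)}$ and $0\le\psi_i\le m^{\mathcal O(1)}$. Equations (22) and (23) also give the pointwise bound

$$|\psi_i-\psi_j|\le m^{\mathcal O(1)}(1+|g|)\,|v_i-v_j|.$$

The variables $\xi_i$, $\xi_i^2$ and $(\xi_i-\xi_j)^2/|v_i-v_j|^2$ thus have variance at most $m^{\mathcal O(1)}$. Pairs with $v_i=v_j$ can be ignored, since then $\xi_i=\xi_j$.

Draw $m^{\mathcal O(1)}$ independent copies of $(S,\xi)$ and give them equal weights. By Chebyshev's inequality and a union bound, all these empirical means are within one of their expectations with probability at least $1/2$. In that event, (26) implies (18) for the empirical distribution, with $L=C\tau^2$. Lemma 2 gives (20), and the last claim follows from (10). ∎

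### E. Optimality of the Logarithmic Factor

For a symmetric stochastic matrix $W$, let $\varphi(S)=|S|^{-1}\sum_{i\in S,j\notin S}W_{ij}$ be the expansion of a vertex set $S$. The small-set expansion hypothesis asserts that, for every $\eta>0$, there is a $\delta>0$ for which two cases are NP-hard to distinguish: some set of relative size $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

We use the main theorem of Raghavendra, Steurer and Tulsiani [18]. Under the hypothesis, for every integer $q\ge2$, all sufficiently small $\epsilon>0$ and all $\gamma>0$, it is NP-hard to distinguish the following cases:

- **Yes:** The vertices can be divided into $q$ equal parts, each of expansion at most $2\epsilon$.
- **No:** Every set of relative size $\sigma=\Psi(t)$ satisfies $\sigma\varphi(S)\ge\Pr(g>t,\ g'\le t)-\gamma$, where $g,g'$ are standard Gaussians with correlation $1-\epsilon/2$.

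**Theorem 6** *Assume the small-set expansion hypothesis, and fix a sufficiently large integer $q$. For pairwise plants with scalar subsystems and $b=m/q$, it is NP-hard to distinguish*

$$K(\mathcal W_b)\le Cq\qquad\text{from}\qquad K(\mathcal W_{2b})\ge cq\ln q .$$

*Proof:* As $\epsilon\to0$, the probability in the No case is asymptotic to $\sqrt\epsilon\,e^{-t^2/2}/(2\pi)$, uniformly for bounded $t$. Also $\Psi(t)\le e^{-t^2/2}/(t\sqrt{2\pi})$. We can therefore fix $\epsilon$ and $\gamma$ so that the No case implies

$$\varphi(S)\ge c\sqrt{\epsilon\ln q}\qquad\text{whenever }m/q^2\le|S|\le2m/q, \tag{27}$$

where $m$ is the number of vertices.

Take $A=0$, $B=I$ and $Q=R=\Phi/2$, with $\Phi=I+(I-W)/\epsilon$. This plant is pairwise, and

$$\|d\|^2=\sum\nolimits_i|d^i|^2+\frac1{2\epsilon}\sum\nolimits_{i,j}W_{ij}|d^i-d^j|^2 .$$

*No case.* Let $\theta\in\mathbb R^m$ have at most $2b$ nonzero entries. Let $t_0\ge0$ be the least level exceeded by at most $m/q^2$ of the numbers $|\theta_i|$, and set $y_i=\min\{|\theta_i|,t_0\}$.

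Every nonempty set $\{i:y_i>t\}$, $t\ge0$, satisfies (27). Integrating over the levels of $y^2$ and using Cauchy–Schwarz gives

$$c\sqrt{\epsilon\ln q}\,|y|^2\le\tfrac12\sum\nolimits_{i,j}W_{ij}|y_i^2-y_j^2|\le|y|\sqrt{2y^T(I-W)y}.$$

Taking absolute values and truncating do not increase differences, so $|y|^2\le C\theta^T\Phi\theta/\ln q$. Hence

$$(\mathbf 1^T\theta)^2\le\Big(\sqrt{2m/q}\,|y|+\sqrt{m/q^2}\,|\theta|\Big)^2\le\frac{Cm}{q\ln q}\,\theta^T\Phi\theta .$$

Choosing all $d^i$ equal shows that $\Phi/m\in\mathcal G_1$. Any solution of (7) with $w\in\mathcal W_{2b}$ thus satisfies

$$1\le\sum\nolimits_Sw_S(\mathbf 1^T\theta_S/m)^2\le CK/(q\ln q).$$

*Yes case.* Let $0<K<K^\circ(\mathcal W_b)$. Lemma 1(b), applied to weights concentrated on one group, provides a nonzero $d$ such that

$$\langle d,\delta\cdot d\rangle\le K^{-1/2}\|d\|\,\|\delta\cdot d\| \tag{28}$$

for every $\delta$ with at most $b$ nonzero entries. Here $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. Rescale $d$ so that $\sum_i|d^i|^2=m\le\|d\|^2$. We will split $d$ into pieces of this form whose norms sum to at most $C\sqrt q\,\|d\|$.

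Let $J=1+\lceil\frac12\ln q\rceil$, and let $s_i$ be $\ln|d^i|$ clipped to $[0,J]$. For $l=0,\dots,J$, define

$$y_l^i=(1-|s_i-l|)_+\,d^i,\qquad D_l=\{i:|s_i-l|<1\}.$$

Then $d=\sum_ly_l$, and each index lies in at most two sets $D_l$. Each map $d^i\mapsto y_l^i$ is 2-Lipschitz, so $\sum_l\|y_l\|^2\le16\|d\|^2$.

For $l\ge1$ we have $|d^i|>e^{l-1}$ on $D_l$. This implies $|D_J|\le b$ and $\sum_le^{2l}|D_l|\le Cm$. We use $y_J$ as one piece.

For $l<J$, intersect $D_l$ with the $q$ parts. Pack these intersections, without splitting them, into $n_l\le1+2|D_l|/b$ groups of size at most $b$. The remaining pieces are the restrictions $y_{l,S}$ of $y_l$ to these groups.

Let $\nu_i$ be $1/\epsilon$ times the total weight from vertex $i$ to the other parts, so that $\sum_i\nu_i\le2m$. Since $|y_l^i|\le e^{l+1}$ for $l<J$,

$$\sum\nolimits_S\|y_{l,S}\|^2\le\|y_l\|^2+e^{2l+2}\sum\nolimits_{i\in D_l}\nu_i .$$

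The bounds on $|D_l|$ give $\sum_{l<J}n_le^{2l+2}\le Cq$, and in particular $\sum_{l<J}n_l\le Cq$. By Cauchy–Schwarz,

$$\sum_{l<J}\sum_S\|y_{l,S}\|\le4\|d\|\Big(\sum_{l<J}n_l\Big)^{1/2}+2\sqrt m\Big(\sum_{l<J}n_le^{2l+2}\Big)^{1/2}\le C\sqrt q\,\|d\| .$$

Summing (28) over all pieces gives $K\le Cq$. Theorem 4 completes the proof. ∎

### F. Discussion

Theorems 5 and 6 answer the regrouping question of [3] for pairwise plants in the worst-case sense. With subproblems of twice the size, a factor $\mathcal O(\log(2m/b))$ is achievable. Under the hypothesis, it is NP-hard even to estimate the optimal rate within a small multiple of this factor.

The constant and the sampling exponent in the proof of Theorem 5 are large. Groups obtained by any heuristic can, however, be weighted by (14) and then compared with the lower bound (19).

Theorem 4 fails if one cost term may couple three subsystems. Take $A=0$, $B=I$, $M\ge1$ and

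$$u^T\Phi u=u_3^2+M^2(u_1-u_3)^2+M^4(u_1+u_2-2u_3)^2,$$

with equal weights on $\{1,2\}$ and $\{2,3\}$. The vectors $(2,-2,0)$ and $(0,4,2)$ give $K^\circ(w)=\mathcal O(M^2)$. Under (8), the first vector must be $(2,s,0)$ with $s\ge0$, and testing (6) with $u=\mathbf 1$ gives $K(w)\ge2M^4$. For general plants, our results therefore identify the one-step rate, but only place the halving time between multiples of $K^\circ(w)$ and $K(w)$.

The lower bounds use long horizons and time-varying constraints, so a particular instance may converge faster. They concern schemes of the form (3), (4), and do not cover momentum or dual methods.

## V. EXAMPLE

The following example, evaluated in closed form, shows how much of the benefit of overlap can be lost to constraints. Consider $m$ scalar subsystems that share a resource, with $A=0$, $B=I$, $Q=R=\Phi/2$ and $\Phi=I+\kappa\mathbf 1\mathbf 1^T$, $\kappa\ge0$. Hessians of this type were used in [10] to demonstrate the advantage of overlapping groups.

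Give equal weights to all groups of size $b$. Without constraints, symmetry reduces the analysis to errors parallel and orthogonal to $\mathbf 1$, and the latter are slower. The worst expected one-step factor is $1-1/K_{\rm free}$, where

$$K_{\rm free}=\frac mb\Big(1-\frac{\kappa}{1+\kappa b}\,\frac{m-b}{m-1}\Big)^{-1}.$$

For $b\ge2$, this is at most $(m-1)/(b-1)$, whatever the coupling strength $\kappa$.

With constraints, we may restrict (14) to groups of size exactly $b$. The program is convex and invariant under permutations, with or without the bounds on $\pi_S$. Equal weights and $\theta_S=(m/b)\mathbf 1_S$ are therefore optimal, and (6) gives

$$K(\mathcal W_b)=K^\circ(\mathcal W_b)=\frac mb\Big(1+\kappa\,\frac{m-b}{m-1}\Big).$$

Pairs thus remove the dependence on $\kappa$ when there are no constraints. With constraints, Theorem 3 shows that no rule using groups smaller than the whole system can remove it. Table I compares the two constants.

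TABLE I: Rate constants for $m=25$ and $\kappa=1000$ (rounded).

| $b$ | 1 | 2 | 5 | 12 | 24 |
|---|---|---|---|---|---|
| $K_{\rm free}$ | 25025 | 24.0 | 6.00 | 2.18 | 1.04 |
| $K(\mathcal W_b)$ | 25025 | 11992 | 4172 | 1131 | 44.4 |

## VI. CONCLUSIONS AND FUTURE WORKS

For the two plant classes considered, the worst one-step decrease of cooperative DMPC with overlapping subproblems is determined by an optimal partition of unity, which an SDP computes together with the weights. For pairwise plants, the same constant describes the halving time of the best online rule up to an absolute factor. A polynomial-size SDP and a randomized rounding approach it within $\mathcal O(\log(2m/b))$ using groups of twice the size, and this order is optimal under the small-set expansion hypothesis. The construction of large groups for coupled dynamics, and the rate over many iterations for costs that are not pairwise, remain open.

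## APPENDIX

### A. Transformation into a Linear Matrix Inequality

Let $B_i$ contain the columns of $B$ that belong to subsystem $i$. Set $\hat A=I_{N_s}\otimes A$ and $\hat B=\operatorname{blkdiag}(B_1,\dots,B_{N_s})$. Condition (6) says that the Hermitian form with matrix

$$\Pi=\operatorname{blkdiag}\big((K\mathbf 1\mathbf 1^T-X)\otimes Q,\ \ KR-X\circ R\big)$$

is nonnegative on the solutions of $e^{\mathrm j\omega}\hat x=\hat A\hat x+\hat Bu$, for all but finitely many $\omega$.

Restrict $\hat A$, $\hat B$ and $\Pi$ to the controllable subspace. The solution space then depends continuously on $\omega$, so the exceptional frequencies can be included. Apply the Kalman–Yakubovich–Popov lemma [19], after a stabilizing feedback if necessary. It states that the condition holds if and only if some symmetric $Z$ satisfies

$$\Pi+[\hat A\ \ \hat B]^TZ[\hat A\ \ \hat B]-\operatorname{blkdiag}(Z,0)\succeq0 .$$

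This inequality is linear in $(K,X,Z)$ and has order at most $N_sn+m$.

### B. Realization by Stage Constraints

Consider Case 2 with $N\ge2n+2$. For each $i$ and each $0<l<N$, some trajectory of subsystem $i$ from rest to rest has $x^i_l\ne0$. For $l\le N-n$, excite the subsystem at time $l-1$ and steer it back. For larger $l$, steer it to a nonzero $x$ with $A^ix\in\operatorname{range}B^i$, from which one step leads to rest.

After an arbitrarily small perturbation of $d$, which the proof of Lemma 1 permits, we may therefore assume $x^i_l(d)\ne0$ for all such $i$ and $l$. Impose the stage constraints

$$(x^i_l,u^i_l)\in\{s\,(x^i_l(d),d^i_l):\ a_i\le s\le a_i+1\},\qquad0\le l<N .$$

If stage $l$ uses the factor $s$, the dynamics give $x^i_{l+1}=s\,x^i_{l+1}(d)$. The next stage must then use the same factor, so the feasible set is exactly (13). The same construction realizes the constraints of Theorem 3.
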